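# Cross-Task Constraints That Replace Labels: A Dichotomy for LP-Decoded Predictors under Independent Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotation for one task often constrains the output of another. We classify the per-word constraints under which such "hints" can replace labels in polynomial time. The target is a linear structured predictor, decoded exactly by a linear program with local inequalities. Hints are drawn independently at each word given its true tag. We assume no margin, and the input distribution is arbitrary.

Call a constraint *anchored* if every tag is the only tag compatible with some hint. For every fixed hint distribution with an anchored constraint, we learn all such predictors in polynomial time from hints alone. For every other constraint, statistical query algorithms need superpolynomial resources on a family of predictors with third-order factors. Under a small-noise Continuous LWE assumption, so do all algorithms. The hard cases include every fixed positive rate of per-word label noise.

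## 1 Introduction

A corpus annotated for one task says something about the correct output of a related task. Daumé (2008) turned this into a learning method: train on the system's own predictions, keeping those that respect a known constraint between the tasks. He also asked what a constraint must satisfy for such learning to succeed.

His example pairs named entities with syntax. Tag each word E (inside an entity) or O (outside). One rule says that proper nouns are inside entities. Another says that entities are inside noun phrases. The rules allow the following tags.

| | Analysts | at | Reuters | praised | the | Acme | deal |
|---|---|---|---|---|---|---|---|
| **Syntactic hint** | np | out | nnp | out | np | nnp | np |
| **Proper-noun rule** | E/O | E/O | E | E/O | E/O | E | E/O |
| **Noun-phrase rule** | E/O | O | E/O | O | E/O | E/O | E/O |
| **Both rules** | E/O | O | E | O | E/O | E | E/O |

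Which of the last three rows is enough to train a tagger with no entity labels? None determines the tags of a typical long sentence. With unlimited computation, all three suffice in the model we study. For efficient learning they differ: only in the last row is *each* tag sometimes forced.

We show that this property is the exact criterion for predictors decoded by local linear programs (LPs), when hints are independent across words given the tags. If it holds, hints alone suffice, however long the sentences are. If it fails, learning is hard in the worst case, unconditionally for statistical queries and under a lattice assumption in general.

Section 2 gives background. Section 3 presents the model, the algorithm and the theorems, with the entity task as a running example. Section 4 discusses related techniques and limitations. All proofs are in Appendix A.

## 2 Background

Daumé's analysis follows co-training (Blum and Mitchell, 1998) in reducing hints to label noise. It assumes a weak initial predictor and a noise-tolerant learner. It also assumes high *discrimination*, the inverse of the probability that the initial predictor satisfies the constraint. For outputs with vertex set $V$ and tag set $Y$, the stated requirement is $2|V|(|Y|-1)$, provided the class is learnable under per-vertex noise. In his example this number is 416, while the measured discrimination is 41.6.

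Later work gives general statistical conditions for learning from partial or indirect labels (Cour et al., 2011; Liu and Dietterich, 2014; Wang et al., 2020). These results use empirical risk minimization and do not bound running time. Practical methods for partially annotated structures include those of Lou and Hamprecht (2012) and Ning et al. (2019).

Efficient algorithms usually invert the corruption to obtain unbiased estimates (Kearns, 1998; van Rooyen and Williamson, 2018). For linear predictors with a margin, such estimates can be fed to gradient descent. Blum et al. (1998) removed the margin assumption for a single halfspace. Fotakis et al. (2021) simulate any statistical query from sufficiently informative coarse labels. Their cost is polynomial in the number of possible outputs, which here is $|Y|^{|V|}$.

On the negative side, Diakonikolas, Ma, Ren and Tzamos (2025) prove statistical query hardness for multiclass linear classifiers under certain singular noise matrices. Diakonikolas, Iakovidis, Kane and Zarifis (2025) prove it for partial labels with a growing number of classes. Our lower bound already holds for two tags and an invertible matrix.

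## 3 Model

An input $x\sim\mathcal D$ has a vertex set $V$, and its correct output is $f(x)\in Y^V$, where $|Y|\ge2$. The other task has a finite tag set $A$. A *constraint* is a map $\chi:A\times Y\to\{0,1\}$ applied at every vertex. The single-state transducers of Daumé's implementation have this form.

**Definition 1.** A *channel* for $\chi$ is a family of rational distributions $T(\cdot\mid b)$ on $A$, one for each $b\in Y$, with $T(a\mid b)>0$ exactly when $\chi(a,b)=1$. A *hinted example* is a pair $(x,(a_v)_{v\in V})$ in which, given $x$, the hints $a_v\sim T(\cdot\mid f(x)_v)$ are independent.

**Definition 2.** A hint is an *anchor* for $b$ if $b$ is the only tag compatible with it. The constraint is *anchored* if every tag has an anchor. We write $\gamma_b$ for the probability that $T(\cdot\mid b)$ produces an anchor.

> **Running Example.** With both rules, nnp is an anchor for E and out is an anchor for O. If the hints mark only proper nouns, O has no anchor. If they mark only noun phrases, E has none.

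Next we describe the predictors. A *part* is an assignment of tags to at most $r$ vertices.

**Definition 3.** In an *$r$-local LP model of size $s$*, the input $x$ determines the following objects in polynomial time.

- A list of parts that includes every single-vertex assignment. The vector $z(y)$ indicates which listed parts occur in $y$.
- A rational feature matrix $\Phi$, with one row per listed part and $d$ columns.
- A polytope $P$ inside the unit cube, given by linear equations and affine inequalities $\sigma(z)\ge0$. The inequalities are either listed or produced by a polynomial-time separation routine.

The bit lengths of $x$, $\Phi$ and the equations are at most $s$. Each $\sigma$ has integer coefficients whose absolute values sum to at most $s$. Each $\sigma$ also has an efficiently computable list of parts, its *witnesses*: whenever $z(y)\in P$, we have $\sigma(z(y))>0$ exactly when $y$ contains a witness.

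The target is *realizable* if some $w^*\in\mathbb R^d$ makes $z(f(x))$ the unique minimizer of $\langle\Phi w^*,z\rangle$ over $P$, for all $x$ in the support of $\mathcal D$. We assume realizability throughout.

If the only inequalities are $z\ge0$, each part is its own witness. This covers linear-chain taggers, perfect bipartite alignments, graph cuts, and chart parsers with spans as vertices. It also covers the local LP relaxation of any factor graph of bounded order, including joint decoders built by dual decomposition (Rush et al., 2010). The relaxation needs to be tight only for the target weights on the data.

Non-projective dependency parsing is 2-local, with heads as tags. Its inequalities say that each nonempty set of words contains a word whose head is outside the set (Edmonds, 1967). Two such words form a witness.

A learner *learns from hints* if, given only hinted examples, it outputs an efficiently computable $\hat f$ with $\Pr[\hat f(x)\ne f(x)]\le\epsilon$, with probability at least $2/3$. A *statistical query* (SQ) learner instead receives expectations of $[-1,1]$-valued functions of a hinted example, up to a tolerance.

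### 3.1 Learning by Constrained Pruning

Guessing a whole output is unlikely to succeed, so our algorithm makes partial guesses. It maintains a rule that maps each $x$ to a face $F(x)$ of $P$, intended to contain the correct output.

1. Start with $F(x)=P$.
2. Stop if $F(x)$ has at most one point for nearly all $x$.
3. Rescale the features according to their variation along the current faces.
4. Fit weights to the hints, filtering out examples whose correct output has left $F(x)$.
5. Where the fitted cost varies enough, solve the LP over $F(x)$. Turn the inequality with the largest dual multiplier into an equation.
6. Go to step 2.

Without the filter in step 4, the mistakes of one round would contaminate the next, and the error bound would grow geometrically. Discarding examples whose hints contradict $F(x)$ is not enough, since a single mistake can escape the hints with constant probability. We therefore apply that test at several densities of anchors, and extrapolate to the density at which every tag would be known.

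**Lemma 1.** *Fix $r$ and $\gamma\in(0,1]$. For a family $\mathcal W$ of subsets of $V$ of size at most $r$, let $p(\lambda)$ be the probability that a random set, containing each vertex independently with probability $\lambda$, includes no member of $\mathcal W$. There is a constant $C=C(r,\gamma)$ such that, for each $\tau\in(0,1/2)$, one can compute $O(\log(1/\tau))$ rates $\lambda_k\in(0,\gamma]$ and reals $c_k$ with*

$$\sum_k|c_k|\le\tau^{-C},\qquad\Big|\sum_kc_k\,p(\lambda_k)-\mathbf 1[\mathcal W=\emptyset]\Big|\le\tau\quad\text{for all }V,\mathcal W.$$

### 3.2 Analysis

**Theorem 1.** *Fix $r$ and $\gamma>0$. Suppose the channel is known and $\gamma_b\ge\gamma$ for every tag $b$. Then every $r$-local LP model is learnable from hints in time $\mathrm{poly}(s,1/\epsilon)$, by an SQ algorithm with inverse-polynomial tolerance.*

No labeled data, weak predictor or noise-tolerant subroutine is needed. The tag set may grow with the input, as it does in dependency parsing.

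> **Running Example.** Suppose that one E word in ten is a proper noun, and that one O word in ten lies outside noun phrases. The hints determine a whole sentence with probability $10^{-|V|}$. Theorem 1 still gives polynomial time.

More generally, suppose each wrong tag survives a hint with probability at most $1/(2(|Y|-1))$. A union bound gives $\gamma\ge1/2$. This resembles Daumé's condition with the factor $|V|$ removed, although his discrimination is defined relative to a predictor.

The converse is unconditional for SQ learners. For other learners we use the Continuous LWE (CLWE) problem of Bruna et al. (2021). Let $u\in\mathbb R^n$ be a uniformly random unit vector. A *CLWE sample* with frequency $h$ and noise $\beta$ is a pair $(\xi,q)$ with

$$\xi\sim N(0,I_n),\qquad q=h\langle u,\xi\rangle+e \bmod 1,\qquad e\sim N(0,\beta^2).$$

In a *null sample*, $q$ is uniform and independent of $\xi$.

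**Assumption 1.** For every $c>0$ and every efficiently computable $h\in[n^c,\sqrt n]$, no polynomial-time algorithm distinguishes CLWE samples with $\beta=2^{-\sqrt n}$ from null samples with non-negligible advantage.

These parameters lie outside the range of the worst-case reduction of Bruna et al.

**Theorem 2.** *Fix a constraint that is not anchored, and any channel for it. There are $c>0$ and a family of 3-local LP models, with listed inequalities, for which the following hold.*

1. *No SQ learner reaches error $1/4$ using $2^{s^c}$ queries of tolerance $2^{-s^c}$.*
2. *Under Assumption 1, no polynomial-time learner reaches error $1/4$ from hints.*

Thus, for each $r\ge3$ and each fixed channel, **the class of $r$-local LP models is efficiently SQ-learnable from hints if and only if the constraint is anchored.** Under Assumption 1, the same criterion holds for all algorithms. It depends only on $\chi$, and not on the nonzero values of the channel.

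Two cases deserve mention. First, let there be three tags, and let each hint exclude a uniformly random wrong tag. These hints never lie, the channel is invertible, and any wrong tag is refuted half the time. The constraint is nevertheless hard.

Second, uniform per-vertex label noise has no anchors. So the theorem of Blum et al. (1998) does not extend to LP-decoded predictors, for SQ learners or under Assumption 1. In the same sense, the per-vertex noise tolerance that Daumé's analysis assumes is unavailable for this class, even though learning from anchored hints is possible.

We close with three consequences, each for fixed tag sets.

**Corollary 1.** *In Theorem 1, the learner needs to know only $\chi$ and the lower bound $\gamma$, rather than the channel.*

**Corollary 2.** *For every $\delta>0$, Theorem 2 holds with error $1/100$ even if the learner also receives $s^{1-\delta}$ fully labeled examples.*

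The last corollary locates how often an anchored constraint may be wrong.

**Corollary 3.** *Fix a channel for an anchored constraint, and let all inputs have the same number of vertices. Replace each hint independently by a uniform one with known probability $\eta\le1/2$. If $\eta=O(\log|V|/|V|)$, the conclusion of Theorem 1 holds. If $\eta=1/\lceil|V|^{1-\delta}\rceil$ for a fixed $\delta\in(0,1)$, the conclusions of Theorem 2 hold.*

## 4 Discussion

We have classified per-vertex constraints by whether independent hints permit efficient learning of all local LP models. The proofs draw on several earlier ideas.

A filter with the guarantee of Lemma 1 for $r=1$ is the core of lossy population recovery (Moitra and Saks, 2013). Erasures are known to be much easier than flips for that problem (Polyanskiy et al., 2017; De et al., 2020). Our extrapolation uses a change of variable of the kind used by Barvinok (2016). The rescaling step adapts Blum et al. (1998) and Dunagan and Vempala (2004). The pruning step is related to variable fixing in linear programming (Tardos, 1986) and to prediction cascades (Weiss and Taskar, 2010). The word "anchor" comes from topic modeling (Arora et al., 2012).

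The lower bound hides the first occurrence of a tag, as in lower bounds for ODD-MAX-BIT (Beigel, 1994). It uses quadratically spaced nodes, as in the dual polynomial for OR (Špalek, 2008). Its "envelopes" behave like Rabin's (1981) oblivious transfer, and they erase a message in the manner of Aiello et al. (2001). The final correlation calculation follows Diakonikolas et al. (2017) and Bruna et al. (2021).

The results have limits. Real syntactic tags depend on the words as well as on the entity tags, so independent hints are an idealization. The exponent in Theorem 1 depends on $r$ and $\gamma$ and is large. The hard models have third-order factors on a complete graph, and their normalized margins can be exponentially small. Theorem 2 therefore makes no claim about linear chains or large margins. We do not classify pairwise models, transducers with several states, or anchors spread across separately annotated corpora.

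## A Proofs

Real quantities are computed to polynomially many bits. We use the standard fact that a separation routine yields optimal primal solutions and basic optimal dual solutions in deterministic polynomial time (Grötschel et al., 1988, Chapter 6).

### A.1 Proof of Lemma 1

The function $p$ is a polynomial with $p(1)=\mathbf 1[\mathcal W=\emptyset]$. The open set

$$\Omega=\{\lambda\in\mathbb C:(|\lambda|+|1-\lambda|)^j-|\lambda|^j<1\text{ for }1\le j\le r\}$$

contains $[\gamma/2,1]$. We show by induction on $|V|$ that $|p|\le1$ on $\Omega$.

If $\mathcal W=\emptyset$ then $p=1$, and if $\emptyset\in\mathcal W$ then $p=0$. Otherwise take $W\in\mathcal W$ and condition on the intersection $U$ of the random set with $W$:

$$p(\lambda)=\sum_{U\subsetneq W}\lambda^{|U|}(1-\lambda)^{|W\setminus U|}p_U(\lambda).$$

Here $p_U$ is the polynomial of the family $\{W'\setminus W:W'\in\mathcal W,\ W'\cap W\subseteq U\}$ on $V\setminus W$. On $\Omega$, the absolute values of the coefficients sum to less than 1. This completes the induction.

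For $a\in(0,1)$, put

$$\varphi(\zeta)=\frac\gamma2+\Big(1-\frac\gamma2\Big)\frac{\log(1-a\zeta)}{\log(1-a)}.$$

When $|\zeta|\le1$, the numerator has real part in $[\log(1-a),\log2]$ and imaginary part in $[-\pi/2,\pi/2]$. Hence, for $a$ close enough to 1, $\varphi$ maps the closed unit disc into $\Omega$. Fix such an $a$. Then fix $\rho\in(0,1)$ so small that $\varphi$ is analytic on $|\zeta|\le1+3\rho$, maps that disc into $\Omega$, and maps $[0,\rho]$ into $[\gamma/2,\gamma]$. Note that $\varphi(1)=1$.

Let $\zeta_k=k\rho/K$ for $0\le k\le K$, and let $\lambda_k=\varphi(\zeta_k)$. Let $c_k$ be the Lagrange weights for evaluating at 1 from the nodes $\zeta_k$. Hermite's remainder formula for $p\circ\varphi$ on the circle $|\zeta|=1+3\rho$ bounds the error by

$$\frac{1+3\rho}{3\rho}\,(1+2\rho)^{-K-1}.$$

Also $|c_k|\le(K/\rho)^K/(k!(K-k)!)$, so $\sum_k|c_k|\le(2e/\rho)^K$. Taking $K=O(\log(1/\tau))$ proves the lemma. ∎

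### A.2 Proof of Theorem 1

**Filtered expectations.** Keep each observed anchor for $b$ with probability $\lambda/\gamma_b$. This reveals each true tag independently with probability $\lambda$.

Let $\psi(x)\in[-1,1]$ and a list of forbidden parts be efficiently computable from $x$. Apply Lemma 1 to the vertex sets of the forbidden parts that occur in $f(x)$. It shows that

$$\mathbb E\big[\psi(x)\,\mathbf 1[f(x)\text{ contains no forbidden part}]\big]\tag{1}$$

can be estimated within $2\tau$ by queries of tolerance $\tau^{C+1}$. We can also insert a coordinate of $z(f(x))$ as a factor in (1). To do so, subtract the same expression with that part forbidden as well.

**The state.** Write $z^*=z(f(x))$. Let $H(x)$ be the affine space defined by the equations of $P$ and the equations $\sigma=0$ imposed so far. Let $F(x)=P\cap H(x)$.

Call $x$ *alive* if $z^*\in F(x)$, and *dead* otherwise. Call it *active* if $F(x)$ has more than one point. Activity can be tested from $x$. Being alive means that $f(x)$ contains no witness of an imposed $\sigma$, so (1) lets us restrict expectations to alive inputs.

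Let $M=M(x)$ be the orthogonal projection of the columns of $\Phi$ onto the direction space of $H(x)$. If $x$ is alive and active, uniqueness of the optimum gives $Mw^*\ne0$.

Realizability is a finite system of strict homogeneous inequalities on $w^*$, one for each input and each competing vertex of $P$. Each has polynomial bit length. We may therefore take $w^*$ to be an integer vector of polynomial bit length. At most $s$ equations will be imposed on any input. So there is an $L=\mathrm{poly}(s)$ such that, in every round,

$$\|M\|_F\le2^L,\qquad\|w^*\|\le2^L,\qquad Mw^*\ne0\ \Rightarrow\ \|Mw^*\|\ge2^{-L}.$$

We now describe one round. We assume that the active mass is at least $\epsilon/2$ and the dead mass is at most $\epsilon/8$.

**Rescaling.** Start with $B=2^{-L-1}I$ and set $\omega=\epsilon2^{-4L-3}$. For the current $B$, define

$$\mathcal K=\{x\text{ active}:\|MB\|_F\le1\},\qquad G=\mathbb E\big[\mathbf 1_{\mathcal K}(MB)^\top MB\big].$$

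Let $\kappa\le1/6$ be fixed below. An estimate of $G$ within $\kappa/4$ in operator norm gives one of two outcomes.

- It certifies $G+\omega B^\top B\succeq\kappa I$. We stop rescaling.
- It gives a rational $u\neq0$ with $u^\top(G+\omega B^\top B)u\le2\kappa\|u\|^2$. We replace $B$ by $B(I+uu^\top/\|u\|^2)$ and repeat.

Each update doubles $|\det B|$. It raises $\|B\|_F^2$ by $3\|Bu\|^2/\|u\|^2\le1/\omega$. After $t$ updates,

$$2^{t-(L+1)d}=|\det B|\le(d+t/\omega)^{d/2}.$$

Hence $t\le t_0=\mathrm{poly}(s,\log(1/\epsilon))$, independently of $\kappa$. Set $\kappa=\epsilon/(32t_0)$.

For each $x$, the quantity $\|MB\|_F^2$ starts at most $1/4$ and never decreases. In one update, the expectation of $\mathbf 1_{\mathcal K}$ times its increase is at most $6\kappa$. To leave $\mathcal K$, an input must gain at least $3/4$. So the mass that leaves is at most $8\kappa t_0=\epsilon/4$, and the alive inputs in the final $\mathcal K$ have mass at least $\epsilon/8$. Consequently

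$$\mathbb E\big[\mathbf 1_{\mathcal K}\|Mw^*\|^2\big]\ge(\epsilon/8)2^{-2L}\ge\omega\|w^*\|^2.$$

Let $v^*$ be the unit vector in the direction of $B^{-1}w^*$. The last display says $v^{*\top}Gv^*\ge\omega\|Bv^*\|^2$. With the stopping condition, this gives $v^{*\top}Gv^*\ge\kappa/2$.

**Fitting.** Set $\mu=\kappa/(16d)$, so that some coordinate of $Gv^*$ has absolute value at least $8\mu$. Obtain $\hat G$ with $\|\hat G-G\|\le\mu$, and consider the $2d$ convex sets

$$\{v:\|v\|\le1,\ \pm(\hat Gv)_i\ge3\mu\}.$$

One of them contains $v^*$. Every $v$ in any of them satisfies $2\mu\le\|Gv\|\le\mathbb E[\mathbf 1_{\mathcal K}\|MBv\|]$. Since $\|MBv\|\le1$ on $\mathcal K$,

$$\Pr\big[x\in\mathcal K,\ \|MBv\|\ge\mu\big]\ge\mu.\tag{2}$$

Define

$$R_v(x)=\max_{z\in F(x)}\langle\Phi Bv,z^*-z\rangle,\qquad\Psi(v)=\mathbb E\big[\mathbf 1_{\mathcal K}\mathbf 1_{\rm alive}R_v\big].$$

The function $\Psi$ is convex and nonnegative, and $\Psi(v^*)=0$. Let $\hat z$ minimize $\langle\Phi Bv,z\rangle$ over $F(x)$. Then

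$$g=\mathbb E\big[\mathbf 1_{\mathcal K}\mathbf 1_{\rm alive}(MB)^\top(z^*-\hat z)\big]$$

is a subgradient at $v$, with $\|g\|\le\sqrt s$ and $\Psi(v)=\langle g,v\rangle$. By (1), we can estimate $g$ to any inverse-polynomial accuracy $\tau'$.

Run $O(s/\tau'^2)$ steps of projected subgradient descent on each nonempty set, and keep the result with the smallest estimated value. This gives a $v$ that satisfies (2) and has $\Psi(v)=O(\tau')$. Choose $\tau'$ so that $\Psi(v)\le\epsilon\mu^2/(8s^3)$.

**Pruning.** Let $x\in\mathcal K$ have $\|MBv\|\ge\mu$. A basic optimal dual solution gives

$$\langle\Phi Bv,z-\hat z\rangle=\sum_\sigma\lambda_\sigma\,\sigma(z)\qquad\text{for all }z\in H(x).$$

Here $\lambda_\sigma\ge0$, at most $s$ terms occur, and each $\sigma$ that occurs is nonconstant on $H(x)$. Taking gradients along $H(x)$ gives $\mu\le s\sum_\sigma\lambda_\sigma$. So the largest multiplier is at least $\mu/s^2$. Impose its equation $\sigma=0$, which lowers $\dim H(x)$ by one.

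If this kills an alive input, then $\sigma(z^*)\ge1$ by integrality. The other terms are nonnegative at $z^*$, so $R_v(x)\ge\mu/s^2$. By Markov's inequality, the round kills mass at most $\epsilon\mu/(8s)$.

**Counting rounds.** By (2), each round lowers $\mathbb E\dim H(x)$ by at least $\mu$. There are therefore at most $s/\mu$ rounds, and by induction the dead mass stays at most $\epsilon/8$.

Before each round, estimate the active mass within $\epsilon/8$, and stop if the estimate is at most $5\epsilon/8$. If we continue, the active mass is at least $\epsilon/2$, as assumed. When we stop, it is at most $3\epsilon/4$.

On alive, inactive inputs we have $F(x)=\{z^*\}$, and we read off $f(x)$. Elsewhere we output any labeling. The error is below $\epsilon$. Every query is the expectation of an efficient randomized function, so it can be answered by sampling. ∎

### A.3 Proof of Theorem 2

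The input will consist of several encrypted "envelopes." The first envelope that can be read linearly holds the whole output. The first occurrence of an unanchored tag in the output tells the decoder which envelope that is, and the hints will conceal this information.

Let $\bullet$ be a tag with no anchor. Let $T_1=T(\cdot\mid\bullet)$, and let $T_0$ be the average of the hint laws of the other tags. Since $\bullet$ has no anchor, the support of $T_1$ lies in that of $T_0$. Choose $\theta\ge1$ with $\mathbb E_{T_0}(T_1/T_0-1)^2\le\theta$.

Let $h$ be a large integer, and set

$$J=6h^2,\qquad N\ge256\,\theta J^2h^6.$$

The proof needs only that $N$ is polynomially bounded in $h$. We write $\approx$ for total variation distance $2^{-\Omega(h)}$.

The set $V$ has one block of $N$ vertices for each *level* $\ell\in[h]$ and *class* $i\in[J]$. It also has one extra vertex $v_0$. Order the block vertices with higher levels first.

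**Lemma 2.** *There are distributions $\nu_1,\dots,\nu_J$ on $Y^V$ with the following properties, where $o$ denotes the hints together with $y_{v_0}$.*

1. *Under $\nu_i$, with probability at least $1-e^{-h}$, some block vertex is tagged $\bullet$ and the first such vertex has class $i$.*
2. *The laws of $o$ under the different $\nu_i$ are $\approx$ one another, and $y_{v_0}$ is uniform.*
3. *Both $\nu_i$ and $\nu_i(\cdot\mid o)$ can be sampled in polynomial time.*

*Proof.* The tag of $v_0$ is uniform and independent of the rest. On one block, let $\mu_\alpha$ tag each vertex independently: $\bullet$ with probability $\alpha$, and otherwise a uniform other tag. Relative to $T_0^{\otimes N}$, its hints have density

$$\prod_v\Big(1+\alpha\Big(\frac{T_1(a_v)}{T_0(a_v)}-1\Big)\Big)=\sum_j\alpha^je_j.$$

The variables $T_1(a_v)/T_0(a_v)-1$ are independent and have mean zero. Hence $\|e_j\|_1\le\|e_j\|_2\le(N\theta)^{j/2}$.

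Take the nodes $\alpha_0=h/N$ and $\alpha_k=8Jk^2\alpha_0$ for $1\le k\le h$. All satisfy $\alpha_k\sqrt{N\theta}\le1/2$. Let $c_k$ be their Lagrange weights for evaluating at 0. For $k\ge1$,

$$|c_k|=\frac1{8Jk^2-1}\cdot\frac{2(h!)^2}{(h-k)!\,(h+k)!}\le\frac2{7Jk^2}.$$

Thus $\sum_{k\ge1}|c_k|\le1/(2J)$. The weights sum to 1, so $c_0>0$.

Write $\sum_kc_k\mu_{\alpha_k}=Z^+-Z^-$ by separating positive and negative weights. The mass of $Z^-$ is at most $1/(2J)$. Interpolation is exact for $j\le h$, and the remaining terms have total norm at most $2\sum_{j>h}2^{-j}$. Therefore

$$Z^+\ \text{ and }\ \mu_0+Z^-\ \text{ induce hint measures that are}\approx.\tag{3}$$

Let $Z^\pm_{\ell,i}$ be the copy on block $(\ell,i)$. In the products below, every block not mentioned carries $\mu_0$. Put

$$U_0=1,\qquad U_\ell=\Big(\sum_{i'}Z^-_{\ell,i'}\Big)U_{\ell-1}.$$

The mass of $U_\ell$ is at most $2^{-\ell}$. For a fixed $i$, put $C_0=0$ and $C_\ell=Z^-_{\ell,i}U_{\ell-1}\le U_\ell$. Let $\nu_i$ be the normalization of the nonnegative measure

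$$\sum_{\ell=0}^{h-1}\Big[Z^+_{\ell+1,i}\,(U_\ell-C_\ell)+Z^-_{\ell+1,i}\,C_\ell\Big].\tag{4}$$

In the $\ell$th term, $(\ell+1,i)$ is the only block above level $\ell$ that can contain $\bullet$. Its rate is at least $h/N$, which proves property 1.

By (3), we may replace each $Z^+$ in (4) by $1+Z^-$ when computing the hints. The sum becomes

$$\sum_{\ell<h}(U_\ell-C_\ell+C_{\ell+1})=\sum_{\ell<h}U_\ell+C_h.$$

The first term on the right is independent of $i$ and has mass at least 1. The second has mass at most $2^{-h}$. This proves property 2.

Finally, (4) is a sum of $2h$ terms. Each is a product, over levels, of explicit mixtures of polynomially many product measures. Conditioning on hints preserves this form, which proves property 3. ∎

**Envelopes.** Set $S=|V||Y|$, $n=S^4$, $\beta=2^{-\sqrt n}$ and $\Delta=2^{-3S}$. Use CLWE with frequency $h$. These parameters fall under Assumption 1.

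To seal an integer $m\in[0,2^S)$, take a sample $(\xi,q)$. Let $q'\in[-\frac12,\frac12)$ equal $q+\Delta m$ modulo 1. Draw $\lambda$ uniformly from $[1,1+2^{-S-4}]$. The *envelope* is $\lambda\cdot(\xi,q')$, rounded to precision $2^{-n}$. Its *reading* under key $u$ is given by the linear function

$$t_u(\xi,q')=(q'-h\langle u,\xi\rangle)/\Delta.$$

Call an envelope *open* if $|t_u|<2^{S+1}$, and *closed* otherwise. An envelope made from a null sample is independent of $m$.

**Lemma 3.** *For each $u$ there are $\pi\ge1/(6h)$ and distributions $\mathrm{Open}(m)$ and $\mathrm{Closed}$ such that the law of a CLWE envelope for $m$ is*

$$\approx\ \pi\,\mathrm{Open}(m)+(1-\pi)\,\mathrm{Closed}.$$

*Neither $\pi$ nor $\mathrm{Closed}$ depends on $m$. We have $|t_u-m|\le1/4$ under $\mathrm{Open}(m)$, and $|t_u|\ge2^{S+1}$ under $\mathrm{Closed}$. Under both, the envelope has norm at most $3n$.*

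*Proof.* Discard the events $|e|>\Delta/8$ and $\|\xi\|>n$, which have probability $2^{-\Omega(h)}$. For some integer $j$,

$$\tau:=q'-h\langle u,\xi\rangle=j+\Delta m+e.$$

Before rounding, the reading is $\lambda\tau/\Delta$. If $j=0$, it is within $1/5$ of $m$. Otherwise its absolute value is at least $1/(2\Delta)$. Rounding changes it by $o(1)$. We have $j=0$ whenever $|h\langle u,\xi\rangle|\le1/4$, which has probability at least $0.19/h$.

It remains to compare the parts with $j\ne0$ for two messages $m$ and $m'$. Consider the map

$$(\xi,q',\lambda)\mapsto(\kappa\xi,\kappa q',\lambda/\kappa),\qquad\kappa=1+\Delta(m'-m)/\tau=1+O(2^{-2S}).$$

It preserves the envelope, and it sends $\tau$ to $j+\Delta m'+e$ with the same $j$ and $e$. Its inverse has the same form, and its Jacobian is $\kappa^{n-1}$.

On its domain, the density of $(\xi,q',\lambda)$ is proportional to the Gaussian density of $\xi$ times the density of $e$. So the map preserves probability up to a factor $1+O(n^22^{-2S})$. It leaves the domain only if $q'$ or $\lambda$ is within $O(2^{-2S})$ of an endpoint. This has probability $O(2^{-S})$, since $q'$ has bounded density.

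By symmetry in $m$ and $m'$, the two closed parts are $\approx$. Define $\pi$ and $\mathrm{Closed}$ using $m=0$. ∎

**The distribution.** List the $S$ single-vertex indicators of $y$ as $g_1,\dots,g_S$. The first $k_0=|V|-1$ of them indicate $\bullet$ at the block vertices, in order. Put $\mathrm{val}(y)=\sum_k2^{S-k}g_k$.

Choose independent uniform unit keys $u_1,\dots,u_J$, which stay fixed across examples. An input is a list of $J$ envelopes, generated in order from the mixtures of Lemma 3.

1. While no envelope has opened, envelope $i$ seals $\mathrm{val}(y^{(i)})$ under $u_i$, for a fresh $y^{(i)}\sim\nu_i$.
2. The first open envelope is the *winner*, and its $y^{(i)}$ is the output $y$.
3. All later envelopes seal 0.

Let $\mathcal D$ be the law of the input, conditioned on there being a winner and on the first $\bullet$ lying in a block of the winner's class. This event fails with probability at most $(1-1/(6h))^J+e^{-h}\le2e^{-h}$.

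**Lemma 4.** *There is a 3-local LP model of size $\mathrm{poly}(h)$, independent of the keys, in which $x\mapsto y$ is realizable on $\mathcal D$.*

*Proof.* For $k\le k_0$, let $t_k$ be the reading of the envelope whose index is the class of vertex $k$. Define

$$D_k(t)=t-\sum_{j<k}2^{S-j}g_j-2^{S-k}+\tfrac12,$$

$$E_k=16\big(t_k-2^{S-k}+\tfrac12\big)\big(2^{S-k+1}-\tfrac12-t_k\big),$$

with $E_k=0$ for $k>k_0$. Put

$$Q_k=E_k+\sum_{j<k,\ j\le k_0}\Lambda^{S-j}g_j\,D_k(t_j).$$

This is a polynomial of degree at most 2 in $g_1,\dots,g_{k-1}$. Let $g^*$ be the true indicators, and let $k^*\le k_0$ be the position of their first 1. We claim that

$$Q_k(g^*)\ge1\ \text{ if }g^*_k=1,\qquad Q_k(g^*)\le-1\ \text{ if }g^*_k=0.\tag{5}$$

For $k\le k^*$, we have $Q_k(g^*)=E_k$. At $k=k^*$, the reading is within $1/4$ of $\mathrm{val}(y)\in[2^{S-k},2^{S-k+1}-1]$, so $E_k\ge1$. For $k<k^*$, the reading is either closed or within $1/4$ of an integer below $2^{S-k}$. In both cases $E_k\le-1$.

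For $k>k^*$, the number $D_k(t_{k^*})$ has the sign required by (5) and absolute value at least $1/4$. Let $X=2^{\mathrm{poly}(h)}$ bound every $|D_k(t_j)|$ and $|E_k|$, for all keys. With $\Lambda=4(S+2)X$, the term $j=k^*$ exceeds all the others together by at least 1. This proves (5).

Let $\Gamma=2^{\mathrm{poly}(h)}$ bound the sum of the absolute coefficients of each $Q_k$, for all keys. Use the cost

$$-\sum_k(4\Gamma)^{-k}g_kQ_k(g).$$

It is cubic in the indicators. Its coefficients are linear in the vector $w^*$ of monomials of degree at most 2 in the keys, and this defines $\Phi$. Let $P$ consist of all consistent systems of marginal distributions on sets of at most three vertices. Its only inequalities are $z\ge0$.

For $z\in P$, let $\delta_k$ be the marginal probability that $g_k\ne g_k^*$. Under the relevant marginal, each monomial of $Q_k$ differs from its true value with probability at most $\sum_{j<k}\delta_j$. With (5), this gives

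$$\mathrm{cost}(z)-\mathrm{cost}(z(y))\ge\sum_k(4\Gamma)^{-k}\Big(\delta_k-\Gamma\sum_{j<k}\delta_j\Big)\ge\frac12\sum_k(4\Gamma)^{-k}\delta_k.$$

The right side vanishes only when all marginals are concentrated on $y$. So $z(y)$ is the unique minimizer. ∎

**Simulation.** We now generate $o$ first, from its law under $\nu_1$. We then generate the envelopes as before, but with $y^{(i)}\sim\nu_i(\cdot\mid o)$. If this conditional law is undefined, we use any labeling.

Under the mixtures of Lemma 3, the winner's index and the other envelopes are independent of $o$ and of the sampled labelings. Given that the winner is $i$, Lemma 2 shows that the law of $(y^{(i)},o)$ is $\approx$ its true law. Hence, for every choice of keys, the simulated pair $(x,o)$ is $\approx$ the true pair. By Lemma 3, this remains so when we use actual CLWE envelopes.

Let $\mathcal H_i$ be this simulation with envelopes $1,\dots,i$ made from CLWE samples and the rest from null samples. Then $\mathcal H_J$ is $\approx$ the true law. In $\mathcal H_0$, the input is independent of $o$, so no function of $x$ predicts $y_{v_0}$ with probability above $1/2$.

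The message in envelope $i$ can be sampled using only $o$, the earlier envelopes, and $u_1,\dots,u_{i-1}$. Later null envelopes do not depend on their messages. So, given $u_1,\dots,u_{i-1}$, a single efficient randomized map sends

$$\text{a CLWE sample with key }u_i\ \mapsto\ \mathcal H_i,\qquad\text{a null sample}\ \mapsto\ \mathcal H_{i-1}.\tag{6}$$

**Polynomial-time learners.** Suppose a learner reaches error $1/4$ with probability at least $1/2$ over the keys and its own run. Train it, and test its predictions of $y_{v_0}$ on fresh pairs $(x,o)$. This distinguishes $\mathcal H_J$ from $\mathcal H_0$ with constant advantage. Choosing $i$ uniformly and applying (6) distinguishes CLWE from null samples with advantage $\Omega(1/J)$. This contradicts Assumption 1.

**SQ learners.** The density of CLWE relative to the null law is

$$D_u(\xi,q)=\sum_{k\in\mathbb Z}e^{-2\pi^2\beta^2k^2}\,e^{2\pi\mathrm ik(q-h\langle u,\xi\rangle)}.$$

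Therefore

$$\langle D_u-1,D_{u'}-1\rangle=\sum_{k\ne0}\exp\big(-4\pi^2\beta^2k^2-2\pi^2k^2h^2\|u-u'\|^2\big).$$

This is always at most $1/\beta$, and it is at most $e^{-h^2}$ when $\|u-u'\|\ge1$. For independent keys, $\|u-u'\|<1$ has probability at most $e^{-n/8}$. So the expected inner product is $2^{-\Omega(h)}$.

For a query $|\phi|\le1$, let $\varepsilon_u$ be the sign of $\langle\phi,D_u-1\rangle$. By Cauchy–Schwarz,

$$\mathbb E_u|\langle\phi,D_u-1\rangle|\le\big\|\mathbb E_u\,\varepsilon_u(D_u-1)\big\|_2\le2^{-\Omega(h)}.$$

Apply this through (6) for each $i$. For any fixed bounded query of $(x,o)$, its true expectation and its $\mathcal H_0$ expectation differ in absolute value by $2^{-\Omega(h)}$ on average over the keys.

Fix the learner's coins and answer all its queries from $\mathcal H_0$. Treat the accuracy of its output on $v_0$ as one further query. These queries do not depend on the keys. Let $c'>0$ be small enough. By Markov's inequality and a union bound, up to $2^{c'h}+1$ such answers are all valid at tolerance $2^{-c'h}$, with probability $1-o(1)$. In that event the learner has error at least $1/2-o(1)$. Since $s=\mathrm{poly}(h)$, Theorem 2 follows. ∎

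### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* Beyond $\chi$, the algorithm uses only the $|Y|$ numbers $\gamma_b$. An error of $\zeta$ in them changes a query's expectation by $O(|V|\zeta/\gamma)$. Try every point of a sufficiently fine inverse-polynomial grid, with accuracy parameter $\gamma\epsilon/4$ and a time limit. One of these runs succeeds.

A predictor with error $e$ violates the constraint at some vertex with probability between $\gamma e$ and $e$. Estimate these violation rates within $\gamma\epsilon/4$. The candidate with the smallest estimate has error at most $\epsilon$. ∎

*Proof of Corollary 2.* Take a uniform mixture of $K$ copies of the hard instance, with independent keys and disjoint feature coordinates. The copy's index is part of the input. The size is $s=K\cdot\mathrm{poly}(h)$, so a large polynomial $K$ gives $s^{1-\delta}\le K/100$.

Given one hard instance with random keys, place it at a uniform index and simulate the other copies. A labeled example is requested from it with probability at most $1/100$. In an ideal run, its index is independent of the learner's view. So, given overall error at most $1/100$, the error on this copy exceeds $1/4$ with probability at most $4/100$.

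We therefore learn the single instance from hints with probability at least $2/3-5/100-o(1)>1/2$. The proof of Theorem 2 rules this out. ∎

*Proof of Corollary 3.* Let $U$ be the stochastic matrix that replaces a hint by a uniform one. The inverse of $(1-\eta)I+\eta U$ is $(I-\eta U)/(1-\eta)$, whose rows have absolute sum at most $1+4\eta$. Applying it at every vertex converts a query about uncorrupted hints into a query bounded by $e^{4\eta|V|}$. The new query can be evaluated by signed sampling. The bound is polynomial when $\eta=O(\log|V|/|V|)$.

For the lower bound, every hint now has probability at least $\eta/|A|$ under every tag. So there are no anchors, and we may take $\theta=|A|/\eta=O(|V|^{1-\delta})$. Set $N=h^{\lceil15/\delta\rceil}$. Since $|V|=6h^3N+1$, we get $\theta J^2h^6=O(N/h^2)$. The condition on $N$ in Appendix A.3 holds for large $h$, and that proof applies unchanged. ∎

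## References

- W. Aiello, Y. Ishai and O. Reingold. 2001. Priced oblivious transfer: How to sell digital goods. *EUROCRYPT*.
- S. Arora, R. Ge and A. Moitra. 2012. Learning topic models: Going beyond SVD. *FOCS*.
- A. Barvinok. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.
- R. Beigel. 1994. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. 1998. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*.
- A. Blum and T. Mitchell. 1998. Combining labeled and unlabeled data with co-training. *COLT*.
- J. Bruna, O. Regev, M. J. Song and Y. Tang. 2021. Continuous LWE. *STOC*.
- T. Cour, B. Sapp and B. Taskar. 2011. Learning from partial labels. *JMLR*.
- H. Daumé III. 2008. Cross-task knowledge-constrained self training. *EMNLP*. arXiv:0907.0784.
- A. De, R. O'Donnell and R. Servedio. 2020. Sharp bounds for population recovery. *Theory of Computing*.
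- I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis. 2025. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
- I. Diakonikolas, D. Kane and A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. 2025. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.
- J. Dunagan and S. Vempala. 2004. A simple polynomial-time rescaling algorithm for solving linear programs. *STOC*.
- J. Edmonds. 1967. Optimum branchings. *Journal of Research of the National Bureau of Standards*.
- D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. 2021. Efficient algorithms for learning from coarse labels. *COLT*.
- M. Grötschel, L. Lovász and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
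- M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *JACM*.
- L.-P. Liu and T. Dietterich. 2014. Learnability of the superset label learning problem. *ICML*.
- X. Lou and F. Hamprecht. 2012. Structured learning from partial annotations. *ICML*.
- A. Moitra and M. Saks. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Q. Ning, H. He, C. Fan and D. Roth. 2019. Partial or complete, that's the question. *NAACL*.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. 2017. Sample complexity of population recovery. *COLT*.
- M. Rabin. 1981. How to exchange secrets with oblivious transfer. Technical report, Harvard University.
- A. Rush, D. Sontag, M. Collins and T. Jaakkola. 2010. On dual decomposition and linear programming relaxations for natural language processing. *EMNLP*.
- R. Špalek. 2008. A dual polynomial for OR. arXiv:0803.4516.
- É. Tardos. 1986. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*.
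- B. van Rooyen and R. Williamson. 2018. A theory of learning with corrupted labels. *JMLR*.
- K. Wang, Q. Ning and D. Roth. 2020. Learnability with indirect supervision signals. *NeurIPS*.
- D. Weiss and B. Taskar. 2010. Structured prediction cascades. *AISTATS*.
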